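# Overfitting through Poison: Minimax Rates for Adaptive Comparisons on a Corrupted Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparison-based post-training reduces a dataset to a sequence of votes between models. Its risks of overfitting and of poisoning have been bounded separately. We show that they interact, and we determine by how much. Consider $b$ adaptive comparisons on $s$ independent records, $m$ of which are replaced by a computationally unbounded adversary who has seen the data. For aggregation rules that see only the votes, in the worst case over distributions and optimizers, the optimal error is

$$\frac1{\sqrt s}+\frac{\sqrt b}{s}+\frac ms+\Big(\frac{bm^2}{s^3}\Big)^{1/4},$$

up to logarithmic factors and truncation at 1. If $m\ge1$ and the adversary also knows the rule's random seed, the last term becomes $(bm/s^2)^{1/3}$. In particular, at any fixed accuracy $\epsilon\le1/4$, any fixed poisoned fraction reduces the budget from nearly quadratic to at most linear in $s$. The lower bounds use the poisoned records as a covert channel from the dataset to the optimizer. The upper bounds are attained by one efficient rule, analyzed through a transfer inequality for log-concave traces.

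## 1 Introduction

Labiad et al. [1] propose BBoxER, in which a black-box optimizer tunes a language model while observing only the outcomes of model comparisons. A run of $b$ binary comparisons has at most $2^b$ traces. A dataset of size $s$ therefore supports about $s\epsilon^2$ comparisons at accuracy $\epsilon$, whatever the optimizer and the model size. A separate theorem of theirs bounds the probability that $m$ corrupted votes per round change the final model.

This leaves open the question that decides how long such a method may run. *How many comparisons can a partly poisoned dataset support, if the votes are aggregated in the best possible way?*

Each difficulty is understood on its own. Poisoning costs $m/s$ on a single comparison. On clean data, Gribelyuk et al. [2] recently proved that $b$ adaptive queries cost only $1/\sqrt s+\sqrt b/s$, up to logarithms. One might expect the two costs to add.

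They do not. Take $m=s^{2/3}$ and $b=s^{5/3}$. Poisoning alone costs $s^{-1/3}$ and adaptivity alone costs $s^{-1/6}$. Together they force an error of order one, up to logarithms, on every aggregation rule. The reason is that an adversary who has seen the dataset knows where it misrepresents the population. By nudging the outcomes of comparisons, it can lead the optimizer there.

**Our contributions.** All results concern the worst case over optimizers, in the model of Section 3.1.

- **Tight rates.** We determine the minimax error, up to logarithmic factors, for all $s,b,m$ and for two kinds of adversary (Theorem 1). When $\epsilon\le1/4$ and both $s\epsilon^2$ and $s\epsilon/m$ exceed a polylogarithmic threshold, the largest budgets are as follows.

| Adversary | Largest budget $b$, up to logarithms |
|---|---|
| None [2, 6] | $s^2\epsilon^2$ |
| Knows the data | $\min\{s^2\epsilon^2,\ s^3\epsilon^4/m^2\}$ |
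| Knows the data and the aggregator's seed | $s^2\epsilon^3/m$ |

- **An optimal aggregation rule.** One rule attains all three budgets. It also tolerates an optimizer that starts with nearly $s\epsilon^2$ arbitrary bits about the dataset (Theorem 2). With a secret seed, it is differentially private (Corollary 1).

- **Optimal leaderboards under poisoning.** With at least $\sqrt s$ submissions and an adversary who knows the data, tracking the best model has optimal error $s^{-1/2}+m/s+m^{2/5}s^{-3/5}$, up to logarithms (Corollary 2).

## 2 Background and Related Work

**Adaptive data analysis.** Differential privacy answers $b$ adaptive statistical queries with $\tilde O(\sqrt b/\epsilon^2)$ clean samples [3, 4]. Fingerprinting attacks show that about $\sqrt b/\epsilon$ are necessary [5, 6]. The closest work to ours is [2], which closes this gap. We take from it the hierarchy of reweighted sample blocks, the coupled updates of neighboring blocks, the joint potential, and the hard limits on updates.

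The analysis in [2] derives generalization from approximate differential privacy. That implication does not in general survive a short leak about the sample [7], and poisoning creates such a leak. We replace it by a transfer inequality with exponentially small failure probability. To keep the weights bounded in this analysis, we also stack several hierarchies.

**Data poisoning.** Blanc et al. [8] show that statistical query algorithms withstand adversaries who see the sample. They use a rounding mechanism whose sample bound is linear in the number of queries. Blanc and Valiant [9] show that such adversaries can be reduced to oblivious ones at a polynomial cost in samples. For Gaussian mean testing, Canonne et al. [10] prove that the two have different sample complexities. Adversaries who see an algorithm's randomness have been studied in streaming [11]. For adaptive queries, we know of no earlier lower bound that exceeds the sum of the separate costs of poisoning and adaptivity.

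**Leaderboards.** On clean data, the Ladder [12] and the Shaky Ladder [13] have errors $\tilde O(s^{-1/3})$ and $\tilde O(s^{-2/5})$. We use the thresholding idea of [12] and a variant of the reduction in [13].

## 3 Methods: Aggregating Poisoned Votes

### 3.1 The framework

**Notation.** The dataset $D=(z_1,\dots,z_s)$ is drawn i.i.d. from a distribution $P$ on a finite set $\mathcal Z$. No bound depends on $|\mathcal Z|$. We write $Ph$ for the expectation of $h$, and $P_S$ for the empirical distribution of a sample $S$. The letter $C$ denotes absolute constants.

A *comparison* is a function $g:\mathcal Z\to[-1,1]$, such as the loss of the current model minus the loss of a candidate. The value $g(z)$ is the *vote* of record $z$. There are three parties.

- The **adversary** replaces at most $m$ records before the run, producing $(z_1',\dots,z_s')$.
- The **optimizer** selects $g_1,\dots,g_b$. Each $g_i$ depends on the optimizer's seed and on the previous outcomes.
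- The **aggregator** receives the votes $(g_i(z_1'),\dots,g_i(z_s'))$ and returns $choice_i\in\{\pm1\}$. It may use all past votes and its own seed $\xi$. We call the comparison *accepted* if $choice_i=+1$.

A *data-aware* adversary knows $P$, $D$, both algorithms and the optimizer's seed. A *seed-aware* adversary also knows $\xi$. Neither can send messages to the optimizer directly.

**Definition 1.** The outcome $choice_i$ is *$\epsilon$-wrong* if $choice_i\cdot Pg_i\le-\epsilon$. An aggregator is *$(\epsilon,\delta)$-reliable* if, for every $P$, optimizer and adversary, with probability at least $1-\delta$ it answers all comparisons and no outcome is $\epsilon$-wrong. We write $\epsilon_{\rm data}(s,b,m)$ and $\epsilon_{\rm seed}(s,b,m)$ for the infimum of the $\epsilon$ achievable with $\delta=1/10$.

The sign of the average vote achieves $O(\sqrt{b/s}+m/s)$ against both adversaries, by the counting argument of [1].

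### 3.2 The aggregation rule

Suppose that the optimizer stops at its $k$-th accepted comparison at the latest. Taking $k=b$ imposes no restriction. Set

$$J=\lceil\log_2(2/\epsilon)\rceil,\qquad L=\lceil\log_2k\rceil+1,\qquad T=(2JL+1)(b+2kJ),\qquad K=5kJ.$$

Let $\Delta$ be the largest power of two not exceeding $\epsilon/(12JL)$, and let $\sigma=\Delta/(4\ln(8T/\delta))$. For $0\le j<J$, put

$$M_j=\min\{2^{L-1},\,2^{-j-3}\Delta^{-2}\},\qquad L_j=1+\log_2M_j .$$

Each $M_j$ is a power of two in $[1,2k]$, and $1\le L_j\le L$. Take disjoint blocks of records $S_{j,l}$, for $0\le j<J$ and $0\le l\le L_j$, each of size $n=2\lfloor s/(2J(L+1))\rfloor$. We call $j$ the *layer* and $l$ the *level*.

**State.** The rule keeps functions $f_{j,l}$ on $\mathcal Z$ and counters $W_j$, all initially zero. It also keeps a partition $A_0,\dots,A_J$ of $\mathcal Z$, initially with $A_0=\mathcal Z$. Layer $j$ estimates the contribution of $A_j$ through

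$$E_{j,l}(g)=P_{S_{j,l}}\big[(1-f_{j,l})\,1_{A_j}\,g\big].$$

**Monitors.** A monitor is a sparse vector mechanism [14] with standard Gumbel noise. It holds a threshold $G'$. To *test* a value $y$, it draws a fresh $G$ and *fires* if $y/\sigma+G>G'$. After firing, it redraws $G'$. There is one monitor for each $(j,l)$ with $l<L_j$, and one output monitor.

> **Algorithm 1.** $\mathrm{compare}(g)$. The state persists between calls.
>
> 1. For each $j<J$, $l<L_j$ and $e\in\{\pm1\}$, in a fixed order, test $e\,(E_{j,l}(g)-E_{j,l+1}(g))-2\Delta$ on monitor $(j,l)$. If it fires:
>    - with $h=e\,g\,1_{A_j}$, add $\Delta h$ to $f_{j,l}$ and subtract $\Delta h/2$ from $f_{j,l+1}$;
>    - move from $A_j$ to $A_{j+1}$ every $z$ with $\max_{l'}|f_{j,l'}(z)|\ge1/2$;
>    - add $2^l$ to $W_j$, abort the run if $W_j\ge M_j$, and otherwise restart step 1.
> 2. Test $\sum_{j<J}E_{j,0}(g)$ on the output monitor. Return $+1$ if it fires and $-1$ otherwise.

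The state at a record depends only on that record's past votes and on the test outcomes. The rule therefore needs only the votes, and it takes $\tilde O(sb)$ arithmetic operations in total.

### 3.3 Link with compression

Fix the optimizer's seed. The *trace* $\tau$ is the list of all test outcomes, and it determines the whole history of the state. Let $R_j$ be the final value of the growing set $A_j\cup\dots\cup A_J$. We always have $|f_{j,l}|\le1$. Given $\tau$, the $t$-th tested value therefore has the form

$$y_t=\theta_t+\sum_{j,l}P_{S_{j,l}}\phi_{t,j,l},\qquad|\phi_{t,j,l}|\le2\cdot1_{R_j},\tag{1}$$

where $\theta_t$ and $\phi_{t,j,l}$ are determined by the earlier outcomes.

A *segment* consists of the tests that share one threshold. Monitor $(j,l)$ has at most $M_j2^{-l}$ segments and the output monitor has at most $k$. A run thus has at most $K$ segments. It has at most $2kJ$ updates, and hence at most $T$ tests.

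Let $x_1,\dots,x_q$ be the values $y_t/\sigma$ along a segment, and put $H_i=\ln(1+e^{x_1}+\dots+e^{x_i})$, with $H_0=0$. By the Gumbel-max identity, none of the first $i$ tests fires with probability $e^{-H_i}$. Hence the probability $p(\tau\mid D)$ of the trace is the product over its segments of

$$e^{x_q-H_{q-1}-H_q}\ \ \text{(if the last test fires)},\qquad e^{-H_q}\ \ \text{(otherwise)}.\tag{2}$$

Every factor is log-concave in the empirical distributions of the blocks. In our analysis, this property takes the place of counting traces.

## 4 Theoretical analysis

Proofs are in Appendices A–C. We write $\approx$ for equality up to factors polylogarithmic in $s$ and $b$.

### 4.1 The minimax error

**Theorem 1.** *For all $s\ge2$, $b\ge1$ and $0\le m\le s$,*

$$\epsilon_{\rm data}(s,b,m)\approx\min\Big\{1,\ \frac1{\sqrt s}+\frac{\sqrt b}s+\frac ms+\Big(\frac{bm^2}{s^3}\Big)^{1/4}\Big\}.$$

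*If $m\ge1$, then*

$$\epsilon_{\rm seed}(s,b,m)\approx\min\Big\{1,\ \frac1{\sqrt s}+\frac ms+\Big(\frac{bm}{s^2}\Big)^{1/3}\Big\}.$$

Here is the intuition. About $s\epsilon^2$ bits suffice to describe a comparison on which the dataset errs by $\epsilon$. The adversary can move a tally by $m/s$, while the aggregator can afford noise of size $\epsilon$. This carries about $(m/(s\epsilon))^2$ bits per comparison if the noise is secret, and about $m/(s\epsilon)$ bits if the adversary knows it. The budget ends when $s\epsilon^2$ bits have passed.

Secrecy of the seed matters even for one poisoned record. At $b=s$ and $m=1$, the two rates are $s^{-1/2}$ and $s^{-1/3}$.

### 4.2 Overfitting bounds and privacy

**Theorem 2 (Upper bound).** *Let $\epsilon\in(0,1]$, $\delta\in(0,1/2)$, $1\le k\le b$ and $\Lambda=\ln(3b/(\epsilon\delta))$. Suppose that the optimizer stops at its $k$-th acceptance at the latest. Allow it to start with $r$ bits that depend arbitrarily on $D$. Algorithm 1 is $(\epsilon,\delta)$-reliable if*

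$$s\ge C\Lambda^8\Big(\frac{1+r}{\epsilon^2}+\frac{\sqrt k+m}{\epsilon}+\Gamma\Big),$$

*where $\Gamma=(km^2/\epsilon^4)^{1/3}$ for data-aware adversaries and $\Gamma=(km/\epsilon^3)^{1/2}$ for seed-aware adversaries.*

The $r$ bits cover, for example, an initial model selected on $D$ from $2^r$ fixed candidates.

The proof uses only that poisoning shifts each tested value by at most $4m/n$. If users compute their own summands in (1), the theorem therefore also allows $m$ different summands to be corrupted at every test. This is the round-by-round form of poisoning considered in [1].

**Corollary 1 (Privacy).** *Suppose that $\xi$ is secret and $r=0$. Let $\mu=768K/(n\sigma)^2=\tilde O(k/(s\epsilon)^2)$. For every $\delta'\in(0,1)$, the trace, and hence the final model, is $\big(\mu+2\sqrt{\mu\ln(1/\delta')},\,\delta'\big)$-differentially private.*

### 4.3 Poisoning attacks

**Theorem 3 (Lower bounds).** *Let $\epsilon\le1/4$ and $s\epsilon\ge1$. Every $(\epsilon,1/10)$-reliable aggregator satisfies:*

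1. *$b\le C(s\epsilon)^2\ln s$, even if $m=0$;*
2. *$b\le C(s\epsilon/m)^2(s\epsilon^2+\ln s)$, against data-aware adversaries with $1\le m\le s\epsilon$;*
3. *$b\le C(s\epsilon/m)(s\epsilon^2+\ln s)\ln s$, against seed-aware adversaries with $1\le m\le s\epsilon$.*

*The attacks use only comparisons with $|Pg|\le4\epsilon$. Parts 1 and 2 also hold for aggregators that read the poisoned records and the functions $g_i$.*

Part 1 is the attack of [6], included for completeness. Parts 2 and 3 are new.

For a fixed poisoned fraction and fixed $\epsilon$, Part 2 gives $b=O(s)$. The linear budget of [1] is far from optimal on clean data, but in this regime no rule improves on its order in $s$.

A statistical query can be answered by binary search with $O(\log(1/\epsilon))$ comparisons. The data-aware rate is therefore also the rate for statistical queries in the standard model [3].

### 4.4 Tracking the best model

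A *leaderboard* receives the values, on the poisoned records, of $b$ adaptively chosen losses $\ell_i:\mathcal Z\to[0,1]$. After each one it publishes a number $\hat\ell_i$. Its error is $\max_i|\hat\ell_i-\min_{i'\le i}P\ell_{i'}|$, as in [12].

**Corollary 2.** *Let $b\ge\sqrt s$ and $0\le m\le s$. Up to polylogarithmic factors, the best leaderboard error achievable with probability $9/10$ is*

$$\frac1{\sqrt s}+\frac ms+\frac{m^{2/5}}{s^{3/5}}\quad\text{(data-aware)},\qquad\frac ms+\frac{m^{1/4}}{\sqrt s}\quad\text{(seed-aware, }m\ge1).$$

The exponents $2/5$ of [13] and $1/3$ of [12] are thus the optimal data-aware exponents at $m=s^{1/2}$ and $m=s^{2/3}$, respectively.

## 5 Conclusion

Poisoned records do more than bias individual votes. They also pass information about the clean data to the optimizer, and the rate at which they can do so determines the optimal budget.

The results have limits. The lower bounds use specially built optimizers that know $P$, and computationally unbounded adversaries. They rule out better guarantees that are uniform over optimizers, but they do not show that a particular method such as CMA-ES fails. The seed-aware lower bound is proved only for aggregators that see nothing but votes. Finally, the constants and logarithmic factors in Theorem 2 are large, and we make no claim at the dataset sizes used in [1].

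## References

1. I. Labiad, M. Videau, M. Kowalski, M. Schoenauer, A. Leite, J. Kempe, O. Teytaud. Tuning without peeking: provable generalization bounds and robust LLM post-training. arXiv:2507.01752, 2025.
2. E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
3. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
4. R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC, 2016.
5. M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.
6. T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015. arXiv:1410.1228.
7. R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS, 2016.
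8. G. Blanc, J. Lange, A. Malik, L.-Y. Tan. On the power of adaptivity in statistical adversaries. COLT, 2022.
9. G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548, 2024.
10. C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. FOCS, 2023.
11. M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, S. Zhou. The white-box adversarial data stream model. PODS, 2022.
12. A. Blum, M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. ICML, 2015.
13. M. Hardt. Climbing a shaky ladder: better adaptive risk estimation. arXiv:1706.02733, 2017.
14. C. Dwork, A. Roth. The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science, 2014.
15. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
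16. A. V. Kuznetsov, B. S. Tsybakov. Coding in a memory with defective cells. Problems of Information Transmission, 1974.

## Appendix A. Proofs of Theorem 2 and Corollary 1

Throughout this appendix, the blocks $S_{j,l}$, the estimates $E_{j,l}$ and the values $y_t$ refer to the **clean** records. We fix the randomness of the optimizer and of the adversary. Put

$$\kappa=\frac{128\ln(2T)}{(n\sigma)^2},\qquad\beta=\frac{4m}{n\sigma},\qquad I=\frac{n\Delta^2}{2000}.$$

We have $J,L,\ln T=O(\Lambda)$. Hence $n=\Omega(s/\Lambda^2)$, $\Delta=\Omega(\epsilon/\Lambda^2)$ and $\sigma=\Omega(\epsilon/\Lambda^3)$. For large $C$, the hypothesis of Theorem 2 gives

$$\kappa\le\min\Big\{\frac{\Delta^2}{3000(L+1)},\frac1{8000k}\Big\},\qquad\frac{4m}n\le\frac\Delta2,\qquad I\ge2r+\ln\frac{4T}{\delta^2}+I_0,\tag{3}$$

where $I_0=48\beta^2K$ in the data-aware case and $I_0=3\beta K$ in the seed-aware case.

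### A.1 A transfer inequality for log-concave traces

**Lemma 1.** *Let $n$ be even and $\rho\ge0$. For each distribution $Q$ on $\mathcal Z$, let $p(\cdot\mid Q)$ be a distribution on a fixed finite set of traces. Assume that for every $\tau$:*

- *$V_\tau(Q)=\ln p(\tau\mid Q)$ is the restriction of a smooth concave function on $\mathbb R^{\mathcal Z}$;*
- *there is a set $R_\tau$ such that $\mathbb E_{S'\sim Q^{n/2}}V_\tau(P_{S'})\ge V_\tau(Q)-n\rho\,Q(R_\tau)$ for all $Q$.*

*Let $S\sim P^n$ and $\tau\sim p(\cdot\mid P_S)$. Then, for any functions $\psi_\tau:\mathcal Z\to\mathbb R$,*

$$\mathbb E\exp\Big(nP_S\psi_\tau-\frac n2\ln Pe^{2\psi_\tau+2\rho1_{R_\tau}}\Big)\le1 .$$

*Proof.* We compare with a run on half as many records. We may assume that $P$ has full support. Fix $\tau$ and drop it from the notation. Let $Q$ maximize

$$F(Q)=V(Q)+nQ\psi-n\,\mathrm{KL}(Q\|P).$$

Entropy has infinite slope at the boundary of the simplex, so $Q$ has full support. With $v=\nabla V(Q)$, the first-order condition reads $Q(z)=P(z)e^{\psi(z)+v(z)/n}/Z$, where $Z$ is the normalizing constant. Concavity gives $V(P_S)\le V(Q)+P_Sv-Qv$. Therefore

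$$\mathbb E_{S\sim P^n}\,e^{V(P_S)+nP_S\psi}\le e^{V(Q)-Qv}Z^n=e^{F(Q)}.$$

Next apply the Gibbs inequality $\ln\mathbb E_\pi e^Y\ge\mathbb E_\nu Y-\mathrm{KL}(\nu\|\pi)$ twice:

$$\ln\mathbb E_{S'\sim P^{n/2}}\,e^{V(P_{S'})}\ge V(Q)-n\rho Q(R)-\frac n2\mathrm{KL}(Q\|P),$$

$$\frac n2\ln Pe^{2\psi+2\rho1_R}\ge nQ\psi+n\rho Q(R)-\frac n2\mathrm{KL}(Q\|P).$$

The right-hand sides add up to $F(Q)$. Thus

$$\mathbb E_S\big[p(\tau\mid P_S)e^{nP_S\psi}\big]\,\big(Pe^{2\psi+2\rho1_R}\big)^{-n/2}\le\mathbb E_{S'\sim P^{n/2}}\,p(\tau\mid P_{S'}).$$

Summing over $\tau$ proves the lemma. ∎

### A.2 The clean run

Define

$$\Phi_{j,l}(f)=P_{S_{j,l}}(f-f^2/2)-Pf,\qquad\rho_{j,l}=\kappa\,(3M_j2^{-l}+k1_{l=0}).$$

By (3), $\rho_{j,l}\le7\kappa k\le1/4$.

**Lemma 2.** *Consider a run without poisoning and with $r=0$. Fix $(j,l)$, and let $f:\mathcal Z\to[-1,1]$ be determined by the trace. With probability at least $1-e^{-I}$,*

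$$\Phi_{j,l}(f)+\tfrac14Pf^2\le72\rho_{j,l}P(R_j)+36I/n.\tag{4}$$

*Proof.* Condition on the other blocks. The algorithm is well defined with any distribution $Q$ in place of $P_{S_{j,l}}$. By (1) and (2), each $V_\tau$ is smooth and concave. We check the second hypothesis of Lemma 1 with $R_\tau=R_j$.

Fix $\tau$, let $S'\sim Q^{n/2}$, and put $\zeta_t=(P_{S'}-Q)\phi_{t,j,l}/\sigma$. This vector has mean zero. The second derivative of any $H_i$ in direction $\zeta$ is the variance of a variable bounded by $\|\zeta\|_\infty$. Hence

$$\mathbb EH_i(x+\zeta)\le H_i(x)+\tfrac12\mathbb E\|\zeta\|_\infty^2 .$$

Each segment in which the block appears therefore lowers $\mathbb EV_\tau$ by at most $\mathbb E\|\zeta\|_\infty^2$. There are at most $3M_j2^{-l}+k1_{l=0}$ such segments.

By symmetrization, $\mathbb E\|\zeta\|_\infty^2\le4\sigma^{-2}\,\mathbb E\max_tY_t^2$, where $Y_t=\frac2n\sum_{z\in S'}\pm\phi_{t,j,l}(z)$ with independent uniform signs. Given $S'$, each $Y_t$ is sub-Gaussian with variance proxy $w=16N_R/n^2$, where $N_R$ counts the points of $S'$ in $R_j$. When $w>0$, this gives $\mathbb Ee^{Y_t^2/(4w)}\le\sqrt2$. So $\mathbb E[\max_tY_t^2\mid S']\le4w\ln(2T)$, which also holds when $w=0$. Since $\mathbb Ew=8Q(R_j)/n$, we obtain

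$$\mathbb E\|\zeta\|_\infty^2\le n\kappa\,Q(R_j).$$

Lemma 1 thus applies with $\rho=\rho_{j,l}$.

Take $\psi=(f-f^2/2)/36$, so that $4\psi^2\le f^2/144$. From $e^y\le1+y+y^2$ for $|y|\le1$,

$$\tfrac12\ln Pe^{2\psi+2\rho1_{R_j}}\le P\psi+4P\psi^2+(\rho+4\rho^2)P(R_j)\le\tfrac1{36}\big(Pf-\tfrac14Pf^2\big)+2\rho P(R_j).$$

Markov's inequality now gives (4). ∎

Call $(D,\tau)$ *good* if (4) holds in both of the following cases:

- for every block, with the final function $f_{j,l}$;
- for every top block $S_{j,L_j}$ and every answered comparison $g_i$, with $f=\pm\Delta g_i1_{A_j}$, where $A_j$ is taken at the time of the answer.

These are at most $J(L+1)+2Jb\le T$ inequalities. The clean run is therefore bad with probability at most $Te^{-I}$.

### A.3 The effect of poisoning

By (1), poisoning shifts each $y_t/\sigma$ by at most $\beta$. Such shifts change each $H_i$ by at most $\beta$, and each factor in (2) by a factor of at most $e^{3\beta}$. Part (a) of the next lemma is a concentrated privacy bound in the sense of [15]. We prove it directly because the segments are interleaved.

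**Lemma 3.** *Fix $D$, and consider shifts of size at most $\beta$.*

*(a) If the shifts are determined by $D$ and the past outcomes, the resulting law $p'$ of the trace satisfies $\mathbb E_{p'}(p'/p)^\lambda\le e^{48\lambda^2\beta^2K}$ for all $\lambda\ge1$.*

*(b) For every $\tau$, the probability over $\xi$ that some choice of shifts produces $\tau$ is at most $e^{3\beta K}p(\tau\mid D)$.*

*Proof.* (a) If $\lambda\beta>1/16$, the claim follows from $p'/p\le e^{3\beta K}$. Otherwise put $c=16\lambda^2\beta^2\le\lambda\beta$.

Condition on the past, and let $Y$ indicate that the next test fires. By (2), its log-odds are $x_q-H_{q-1}$. They therefore differ under $p'$ and $p$ by some $w$ with $|w|\le2\beta$. If $h$ is the firing probability under $p'$, the likelihood ratio of this step is $\mathcal L=(1-h+he^{-w})e^{wY}$. Hence

$$\ln\mathbb E_{p'}\big[\mathcal L^\lambda e^{-cY}\big]\le h\big[\lambda(e^{-w}-1)+e^{\lambda w-c}-1\big]\le h\big[-c+\lambda w^2+(\lambda w-c)^2\big]\le0,$$

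because $\lambda w^2+(\lambda w-c)^2\le13\lambda^2\beta^2$. The product of the factors $\mathcal L^\lambda e^{-cY}$ is thus a supermartingale. At most $K$ tests fire, so $\mathbb E_{p'}(p'/p)^\lambda\le e^{cK}$.

(b) Suppose that some shifts produce $\tau$. Then each firing test of $\tau$ still fires when shifted by $+\beta$, and each other test still does not fire when shifted by $-\beta$. The probability of this event is the product (2) at those shifted values. ∎

Let $r=0$. Against a data-aware adversary, part (a) with $\lambda=1$ and the Cauchy–Schwarz inequality bound the probability of a bad pair by $(Te^{-I+I_0})^{1/2}$. Against a seed-aware adversary, summing (b) over the bad traces bounds it by $Te^{-I+I_0}$.

For general $r$, apply these bounds to each of the $2^r$ optimizers obtained by fixing the initial bits, and add the results. By (3), in both cases the poisoned run is good with probability at least $1-\delta/2$.

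**Proof of Corollary 1.** For neighboring datasets, part (a) with $m=1$ gives $\mathbb E_{p'}(p'/p)^\lambda\le e^{\mu\lambda^2}$. So $\ln(p'/p)$ exceeds $\mu\lambda+\ln(1/\delta')/\lambda$ with $p'$-probability at most $\delta'$. Take $\lambda=\max\{1,\sqrt{\ln(1/\delta')/\mu}\}$. ∎

### A.4 Proof of Theorem 2

The run uses at most $2T$ Gumbel variables, and $\Pr(|G|>u)\le2e^{-u}$. With probability at least $1-\delta/2$, all of them are at most $\ln(8T/\delta)$ in absolute value. Assume this, and assume that $(D,\tau)$ is good. Noise and poison then move a test by at most $\Delta/2$ each. So a test that fires has $y_t\ge-\Delta$, and one that does not has $y_t\le\Delta$.

**Each update raises a potential.** Let $\Psi_j=\sum_l2^l\Phi_{j,l}(f_{j,l})$, which starts at zero. When monitor $(j,l)$ fires, the two terms involving $Ph$ cancel. The potential $\Psi_j$ then increases by

$$2^l\Big[\Delta e\big(E_{j,l}(g)-E_{j,l+1}(g)\big)-\frac{\Delta^2}2P_{S_{j,l}}h^2-\frac{\Delta^2}4P_{S_{j,l+1}}h^2\Big]\ge2^l\frac{\Delta^2}4 .$$

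Hence $\Psi_j\ge\Delta^2W_j/4$ at the end of the run, whether or not it aborts.

**The layers shrink and the run does not abort.** We show by induction that $P(R_j)\le2^{-j}$. This is trivial for $j=0$. Assume it for some $j<J$, and sum (4) over $l$ with weights $2^l$. Since $\sum_l2^l\le4M_j$,

$$\frac{\Delta^2}4W_j+\frac14\sum_lPf_{j,l}^2\le216\kappa(L+1)M_j+72\kappa k2^{-j}+144M_j\frac In .$$

Each term on the right is at most $0.072\,M_j\Delta^2$, by (3) and the definition of $I$. For the middle term, note that either $M_j\ge k$ or $M_j\Delta^2=2^{-j}/8$. The right-hand side is thus smaller than $M_j\Delta^2/4$.

It follows that $W_j<M_j$, so layer $j$ does not abort. Moreover, each $z\in R_{j+1}$ has $|f_{j,l}(z)|\ge1/2$ for some $l$, because these values are frozen once $z$ leaves $A_j$. Therefore

$$P(R_{j+1})\le4\sum_lPf_{j,l}^2\le4M_j\Delta^2\le2^{-j-1}.$$

**The answers are accurate.** Since $W_j<M_j=2^{L_j-1}$, monitor $(j,L_j-1)$ never fires, and $f_{j,L_j}=0$. Consider the moment when a comparison $g$ is answered. Inequality (4) for $f=\pm\Delta g1_{A_j}$ gives

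$$\Delta\,\big|E_{j,L_j}(g)-P[g1_{A_j}]\big|\le\Delta^2/2+108\kappa+36I/n\le\Delta^2 .$$

No test fired in the last pass through step 1, so $|E_{j,l}(g)-E_{j,l+1}(g)|\le3\Delta$ for all $j$ and $l<L_j$. Also $P(A_J)\le2^{-J}\le\epsilon/2$. Hence

$$\Big|\sum_{j<J}E_{j,0}(g)-Pg\Big|\le J(3L+1)\Delta+\epsilon/2 .$$

The output test ensures that $choice\cdot\sum_jE_{j,0}(g)\ge-\Delta$. Therefore $choice\cdot Pg\ge-5JL\Delta-\epsilon/2>-\epsilon$. ∎

## Appendix B. Proof of Theorem 3

We may assume that the aggregator always answers. We draw the distribution, the optimizer and the adversary at random, independently of $\xi$. If the failure probability exceeds $1/10$, it does so for some fixed draw. Unused comparisons are set to zero.

### B.1 A short message suffices to overfit

Let $d=\lceil24s\epsilon^2\rceil+13$ and $\mathcal V=\mathbb F_2^d\setminus\{0\}$. A *channel of length $B$* is a random triple consisting of:

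- a distribution $P_0$;
- an optimizer that makes $B$ comparisons and then outputs $\hat v\in\mathcal V$;
- an adversary with an extra input $v\in\mathcal V$.

For every $v$, we require that with probability at least $0.4$, either some outcome is $\epsilon$-wrong or $\hat v=v$.

**Lemma 4.** *An aggregator that admits a channel of length $B$ is not $(\epsilon,1/10)$-reliable for $B+1$ comparisons.*

*Proof.* Append to each record an independent component $x\in\mathbb F_2^d$. Let $\nu_0$ be uniform, and let $\nu_v$ have density $1+4\epsilon\chi_v$ with respect to $\nu_0$, where $\chi_v(x)=(-1)^{\langle v,x\rangle}$. Consider two worlds.

- In world $+$, $v$ is uniform on $\mathcal V$ and $P=P_0\times\nu_v$.
- In world $-$, $P=P_0\times\nu_0$. The adversary draws $v$ from the posterior of world $+$ given $x_1,\dots,x_s$.

In both worlds, run the channel with input $v$ and then ask $g=\chi_{\hat v}/2-\epsilon$. If $\hat v=v$, then $Pg=\pm\epsilon$ in world $\pm$.

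By orthogonality of characters, the $\chi^2$ divergence between the two laws of $(x_1,\dots,x_s)$ is

$$\frac{(1+16\epsilon^2)^s-1}{|\mathcal V|}\le2^{-12}.$$

Given these components, everything else has the same law in both worlds. The two experiments are therefore within $0.01$ in total variation.

Let $F_\pm$ be the event that one of the first $B$ outcomes is $\epsilon$-wrong, or that $\hat v=v$ and the last outcome is $\mp1$. The event $F_\pm$ implies failure in world $\pm$, and

$$\Pr\nolimits_+(F_+)+\Pr\nolimits_-(F_-)\ge\Pr\nolimits_+(F_+\cup F_-)-0.01\ge0.39 .$$

So one of the two worlds fails with probability above $1/10$. ∎

### B.2 Parts 1 and 2

We use interactive fingerprinting codes. There are $U$ identities, and a *pirate* secretly fixes a coalition of $N$ of them. In each round, a *tracer* chooses a column $c\in\{\pm1\}^U$. The pirate sees the entries of its unaccused members and replies with a sign. The tracer may then accuse identities.

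**Fact** ([6, Theorem 2.2], with robustness parameter $0$ and false accusation parameter a small constant times $1/U$). *There is a randomized tracer with $B=O(N^2\ln(2U))$ rounds such that, against every pirate, with probability at least $0.99$: no identity outside the coalition is accused, and in some round the reply differs from all $U$ entries of the column.*

In both attacks, a record is either an identity or a blank. The optimizer runs the tracer and treats the outcomes as replies. Its comparison equals $c_y$ on each unaccused identity $y$, and zero on all other records. The aggregator is then a pirate for any coalition that contains the identities in its dataset.

**Proof of Part 1.** Let $N=\lceil200s\epsilon\rceil$ and $U=2N$. Give each identity mass $\epsilon/N$. By Markov's inequality, with probability at least $0.99$ the dataset has at most $N$ non-blank records. If the tracer succeeds, then in some round at least $N$ unaccused identities oppose the outcome and none supports it. That outcome is $\epsilon$-wrong. The attack has $O((s\epsilon)^2\ln s)$ rounds and succeeds with probability at least $0.98$. ∎

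**Proof of Part 2.** We build a channel in which the poisoned records imitate one of many honest groups. Put $\gamma=m/(20s)$ and $N=2\lceil\epsilon/\gamma\rceil+2$, so that $N\gamma\le2.2\epsilon$. The identities are the elements of $[N]\times\mathbb F_2^d$.

Draw uniform keys $w_1,\dots,w_N$ and a uniform index $i^*\in[N]$, all known to the optimizer. The distribution $P_0$ gives mass $\gamma$ to each $(i,w_i)$, and the rest to the blank.

The adversary rewrites every record $(i^*,w_{i^*})$ as $(i^*,w_{i^*}+v)$, provided there are at most $m$ of them. This condition fails with probability at most $0.05$. We analyze the experiment in which it always rewrites them, and subtract $0.05$ at the end.

If exactly one identity of the form $(i^*,w)$ is accused, and $w\ne w_{i^*}$, the optimizer outputs $\hat v=w+w_{i^*}$. Otherwise its output is arbitrary.

The modified keys $w_i'=w_i+v1_{i=i^*}$ are uniform and independent of $i^*$. So the coalition $\{(i,w_i')\}_{i\le N}$, the poisoned dataset and the whole interaction are jointly independent of $i^*$. Condition on them, and suppose that the tracer succeeded. There are two cases.

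- At least $N/2$ members are accused. Then $(i^*,w'_{i^*})$ is among them with probability at least $1/2$, and in that event $\hat v=v$.
- Fewer are accused. Then at least $N/2-1\ge\epsilon/\gamma$ identities $(i,w_i)$ with $i\ne i^*$ are never accused. The outcome that opposes its entire column is therefore $\epsilon$-wrong.

The channel succeeds with probability at least $0.99/2-0.05\ge0.4$. Its length is

$$O\big(N^2(d+\ln N)\big)=O\big((s\epsilon/m)^2(s\epsilon^2+\ln s)\big).$$

Lemma 4 completes the proof. ∎

**Aggregators that read records and comparisons.** We use one-time pads, as in [5, 6]. Give each identity $y$ an independent uniform pad $\pi_y\in\{\pm1\}^B$. The pad is stored in that identity's records and is known to the optimizer and the adversary. In round $t$, the comparison maps $(y,\pi)$ to $\pi_t\cdot(\pi_{y,t}c_y)$ for unaccused $y$, and is zero elsewhere.

Votes and population means are unchanged. For $y$ outside the coalition, the signs $\pi_{y,t}c_y$ are independent and uniform. A pirate can therefore simulate the aggregator's view up to the first false accusation, and the Fact still applies. In Lemma 4, condition on $(v,x_1,\dots,x_s)$ and treat the $x_i$ as part of the aggregator's code. This is allowed because the channel of Part 2 does not depend on the aggregator.

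### B.3 Part 3

We show that, unless the aggregator errs, one group of at most $m$ records can steer the run to many different outcome sequences. The message is then read off by hashing, as in coding for memories with defective cells [16].

**Groups.** There are $N_0$ groups, each of mass $4\epsilon/N_0$. The remaining mass is blank.

- If $m\ge\log_2(1800s)$, take $N_0=N=\lceil70s\epsilon/m\rceil\le18s$. Each group has expected size at most $m/6$. By Chernoff's bound, it exceeds size $m$ with probability at most $2^{-m}$.
- Otherwise, take $N_0=100s^2$ and $N=\lceil400s\epsilon\rceil$. Two records share a group with probability at most $0.01$. There are more than $N$ non-blank records with probability at most $0.01$.

In both cases $N_0\ge70$ and $N=O((s\epsilon/m)\ln s)$. With probability at least $0.98$, at most $N$ groups occur in the dataset, each at most $m$ times. Fix such an assignment of records to groups, and fix $\xi$.

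**Votes.** Let $B_0=\lceil\log_{4/3}(500N2^d)\rceil$ and $B=128NB_0$. The records of group $i$ hold a row $y_i\in\{\pm1\}^B$. Comparison $t$ reads entry $t$ of the row, and is zero on the blank.

The columns are independent. Column $t$ has a bias $p_t$, which equals $1/4$ with probability $1/4$, equals $3/4$ with probability $1/4$, and is otherwise uniform on $[1/4,3/4]$. Given $p_t$, its entries are independently $+1$ with probability $p_t$.

**Some group is often pivotal.** Consider the run without poisoning. Given the earlier columns, $choice_t$ is a function of column $t$. Call a group *pivotal* at time $t$ if flipping its entry flips $choice_t$. Let $X_t=N$ if $choice_t$ is $\epsilon$-wrong, and otherwise let $X_t$ be the number of pivotal groups. We claim that

$$\mathbb E[X_t\mid\text{earlier columns}]\ge1/32.\tag{5}$$

Let $\varphi(p)$ be the conditional probability of $choice_t=+1$ at bias $p$. By the Margulis–Russo formula, $|\varphi'(p)|$ is at most the expected number of pivotal groups at that bias. If $\varphi(3/4)-\varphi(1/4)\ge1/2$, integrating over $p$ gives (5).

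Otherwise $\varphi(3/4)<3/4$ or $\varphi(1/4)>1/4$. By symmetry, assume the former. At bias $3/4$, Hoeffding's inequality gives $P_0g_t\ge\epsilon$ except with probability $e^{-N_0/32}<1/8$. The outcome is then $\epsilon$-wrong with probability at least $\frac14(\frac14-\frac18)=\frac1{32}$. This proves (5).

Since $0\le X_t\le N$ and $e^{-x}\le1-x/2$ on $[0,1]$, inequality (5) gives $\mathbb E\exp(-\sum_tX_t/N)\le e^{-2B_0}$. Thus $\sum_tX_t\ge NB_0$ except with probability $e^{-B_0}<0.01$. In that event, either some outcome is $\epsilon$-wrong or some group is pivotal at least $B_0$ times.

**Such a group can reach many sequences.** Let $n_i$ be the number of times group $i$ is pivotal. Let $\mathcal T_i$ be the set of outcome sequences obtainable by replacing row $i$. Condition on the biases and on the other rows, which determine $\mathcal T_i$.

Whether $i$ is pivotal at time $t$ does not depend on $y_{i,t}$. When it is pivotal, each outcome has conditional probability at most $3/4$. Hence, for each $\tau\in\mathcal T_i$, the process

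$$(4/3)^{\#\{t'\le t\,:\ i\text{ pivotal at }t'\}}\cdot1\{\text{the first }t\text{ outcomes agree with }\tau\}$$

is a supermartingale. Summing over $\tau$ gives $\mathbb E(4/3)^{n_i}\le|\mathcal T_i|$. By Markov's inequality and a union bound, with probability at least $0.99$ every occurring group has $|\mathcal T_i|\ge(4/3)^{n_i}/(100N)$.

Altogether, with probability at least $0.96$, either the clean run contains an $\epsilon$-wrong outcome or some group of at most $m$ records has $|\mathcal T_i|\ge5\cdot2^d$.

**The channel.** The optimizer obtains $\hat v$ by applying an independent uniformly random function $\{\pm1\}^B\to\mathcal V$ to the outcomes. The adversary knows $\xi$, so it can simulate any run.

If the clean run errs, the adversary does nothing. Otherwise it takes a group with $|\mathcal T_i|\ge5\cdot2^d$. Except with probability $e^{-5}<0.01$, some sequence in $\mathcal T_i$ is mapped to $v$. The adversary rewrites that group's row to produce this sequence.

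The channel succeeds with probability at least $0.95$. Its length is

$$O\big(N(d+\ln N)\big)=O\big((s\epsilon/m)(s\epsilon^2+\ln s)\ln s\big).$$

Lemma 4 completes the proof. ∎

## Appendix C. Proofs of Theorem 1 and Corollary 2

**Proof of Theorem 1.** For the upper bounds, solve the condition of Theorem 2 for $\epsilon$, with $k=b$, $r=0$ and $\delta=1/10$. In the seed-aware case, $\sqrt b/s\le(bm/s^2)^{1/3}$ whenever the latter is at most 1.

For the lower bounds, suppose that some $\epsilon\le1/4$ is achievable. Consider a single comparison whose votes are signs of mean $+\epsilon$ or $-\epsilon$. The two laws of the dataset must be at total variation distance at least $0.8$. Their KL divergence is at most $3s\epsilon^2$. Pinsker's inequality gives $s\epsilon^2\ge0.4$, and hence $s\epsilon\ge1$.

The two datasets can also be coupled to differ in $s\epsilon$ places on average. If $m\ge10s\epsilon$, the adversary could turn one into the other with probability at least $0.9$, contradicting reliability. So $m<10s\epsilon$.

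These two facts give the terms $1/\sqrt s$ and $m/s$. For the remaining terms, apply Theorem 3 with $\min\{m,\lfloor s\epsilon\rfloor\}\ge m/20$ poisoned records, and use $s\epsilon^2+\ln s=O(s\epsilon^2\ln s)$. ∎

**Proof of Corollary 2.** *Upper bounds.* Start with $\hat\ell=1$. On receiving $\ell_i$, lower $\hat\ell$ by $\epsilon$ for as long as $\hat\ell\ge\epsilon$ and the comparison $\hat\ell-\epsilon-\ell_i$ is accepted. Then publish $\hat\ell$.

Suppose that no outcome is $\epsilon$-wrong. After each decrease we have $P\ell_i\le\hat\ell+\epsilon$, and at publication we have $\hat\ell\le P\ell_i+2\epsilon$. Since $\hat\ell$ never increases, the error is at most $2\epsilon$. There are at most $1/\epsilon$ acceptances. Theorem 2 with $k=\lfloor1/\epsilon\rfloor+1$ and budget $b+k$ gives both rates.

*Lower bounds.* Suppose that a leaderboard has error below $\epsilon/4$ with probability $9/10$, where $\epsilon\le1/4$. Given comparisons with $|Pg_t|\le4\epsilon$, submit

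$$\ell_t=\tfrac34-2\epsilon t-\tfrac14g_t,\qquad t\le\min\{b,\ 1/(4\epsilon)\}.$$

These losses lie in $[0,1]$, and their means are non-increasing. Each published value therefore estimates $Pg_t$ with error below $\epsilon$, and the sign of this estimate is not $\epsilon$-wrong. We obtain an aggregator to which all the attacks above apply.

The single-comparison bounds give $s\epsilon^2\ge0.4$ and $m<10s\epsilon$. In particular $1/(4\epsilon)\le\sqrt s\le b$, so this aggregator answers at least $1/(8\epsilon)$ comparisons. Parts 2 and 3 of Theorem 3 then give $\epsilon^5=\tilde\Omega(m^2/s^3)$ and $\epsilon^4=\tilde\Omega(m/s^2)$, respectively. ∎
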